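# Para-active learning of non-convex models: a square-root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Para-active learning trains a model on the examples that parallel sifters choose to pass on. We study how few examples must be passed on when a smooth non-convex model is trained with stochastic gradients. We give a sifter that keeps $m$ examples from each batch and lets ordinary weighted SGD converge at its full-data rate. Its sampling rate is of order $L_m/L$, where $L$ bounds the Hessian and $L_m$ bounds the mean of its $m$ largest eigenvalues. In the worst case, no method that builds its model from the selected gradients does better. If the Hessian has effective rank $r$ at every point, then $O(\sqrt{rb})$ examples from a batch of $b$ suffice, in any dimension and however the eigenvectors move. If one matrix of effective rank $r$ dominates all the Hessians, an updater with memory needs only $O(\sqrt{rn})$ of the $n$ examples used by SGD. This is optimal up to a logarithmic factor.

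## 1 Introduction

Much work in large-scale learning tries to spend effort only on the examples that matter. Agarwal, Bottou, Dudík and Langford [1] turned this idea into a parallel architecture. Each node runs a *sifter*, which selects and broadcasts examples, and an *updater*, which trains on everything broadcast. The number $\phi$ of selected examples governs both the communication and the sequential work. Their bound on $\phi$ requires exact empirical risk minimization and a small disagreement coefficient. On a neural network their sifter still kept 40% of the data, and they identified better subsampling or update rules as the missing ingredient.

Existing selection rules do not settle this question. Importance sampling [2, 3, 4] helps when losses or gradient norms are uneven. Gradient matching [5, 6] has guarantees in terms of the matching error, which for nearly orthogonal gradients is no better than that of a random sample. Carathéodory sampling [7] keeps about as many examples as there are parameters. The gain from determinantal sampling [8] fades as the dimension grows.

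We start from the fact that the length of a gradient error is the wrong measure of its cost. An unbiased error raises the expected loss only through curvature, and neural networks typically have few directions of high curvature [9]. A sifter cannot always shorten the error. By correlating its decisions, however, it can spread the error so that no direction receives much of it. This requires no knowledge of the Hessian.

This leads to three results.

1. With ordinary SGD as the updater, a sampling rate of order $L_m/L$ preserves the full-data convergence bound. The key is an approximate Carathéodory theorem for all smooth functions, convex or not (Theorems 1 and 2).
2. If the updater remembers its gradients and the Hessians have a common upper bound of effective rank $r$, then $O(\sqrt{rn})$ selected examples suffice (Theorem 3). The number of gradients the updater needs to reach gradient norm $\epsilon$ falls from order $\epsilon^{-4}$ to order $\epsilon^{-2}$, as in noiseless gradient descent.
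3. Both bounds are optimal among methods that stay in the span of the selected gradients, the second up to a logarithmic factor (Theorem 4). Independent importance sampling, as used in [1], saves only a constant factor in the worst case (Theorem 5).

The closest work to the first result is sub-Gaussian thinning [10, 11], which also produces an error that is small in every fixed direction. Carrell et al. [11] use it to reorder SGD when the gradient matrix has approximately low rank. Such bounds control a fixed quadratic form. Here the gradients may have full rank, and the relevant Hessian depends on the error itself. We handle this using the Gaussian projection step of Rothvoss [12].

The second algorithm is an unbiased, randomized relative of the Projectron [13] and of Nyström methods for convex losses [14]. Effective rank has previously been used to analyze random search directions [15, 16].

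The $\epsilon^{-4}$ lower bound of Arjevani et al. [17] does not survive sifting, because its information sits in rare examples that a sifter can pick out. We combine a chain in the style of Carmon et al. [18] with a different obstacle, which no choice of examples avoids.

Section 2 describes the algorithms and their costs. Section 3 states the upper and lower bounds, and Section 4 applies them to neural networks. The proofs of the theorems are in the appendices.

## 2 Parallel sifting of gradients

We minimize a twice continuously differentiable function $F:\mathbb R^D\to\mathbb R$, starting from $w_1=0$. Examples $z$ are i.i.d., and each supplies one stochastic gradient $g(w,z)$. Throughout, for all $w$,

$$
\|\nabla^2F(w)\|\le L,\qquad F(0)-\inf F\le\Delta,
$$

$$
\mathbb E\,g(w,z)=\nabla F(w),\qquad \mathbb E\|g(w,z)-\nabla F(w)\|^2\le\sigma^2 .
$$

There are $k$ nodes and $T$ rounds. Each node reads $b$ examples per round. The global batch size is $B=kb$, and $n=TB$ examples are read in total. We measure performance by

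$$
\mathcal E=\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w_t)\|^2 .
$$

SGD on all the data, with step size $\eta\le1/L$, satisfies [20]

$$
\mathcal E\le\frac{2\Delta}{\eta T}+\frac{\eta L\sigma^2}{B}. \tag{1}
$$

It therefore reaches $\mathcal E\le\epsilon^2$ with rounds, batch size and sample size of order

$$
T_\epsilon=\frac{\Delta L}{\epsilon^2},\qquad B_\epsilon=\frac{\sigma^2}{\epsilon^2},\qquad n_\epsilon=T_\epsilon B_\epsilon .
$$

We assume $T_\epsilon,B_\epsilon\ge1$.

For a symmetric matrix $A$, let $\lambda_1^+(A)\ge\lambda_2^+(A)\ge\cdots$ be the positive parts of its eigenvalues, followed by zeros. Define

$$
L_m=\sup_w\frac1m\sum_{i=1}^m\lambda_i^+\big(\nabla^2F(w)\big).
$$

This sequence is non-increasing and at most $L$. For $r\ge1$ we use two notions of effective rank.

- $F$ has **local rank** $r$ if $\sum_i\lambda_i^+(\nabla^2F(w))\le rL$ for every $w$. Then $L_m\le rL/m$.
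- $F$ has **global rank** $r$ if there is one matrix $H$ with $0\preceq H\preceq LI$ and $\operatorname{tr}H\le rL$ such that $\nabla^2F(w)\preceq H$ for every $w$.

Global rank $r$ implies local rank $r$. Neither condition restricts the stochastic gradients further. The algorithms never access $H$ or any Hessian.

### 2.1 Algorithms

Algorithm 1 is the synchronous scheme of [1] with weighted SGD as the updater. Only the sifter, Algorithm 2, is new.

> **Algorithm 1: Sifted SGD**
>
> For rounds $t=1,\dots,T$:
>
> 1. Each node computes the gradients $g_1,\dots,g_b$ of $b$ fresh examples at $w_t$.
> 2. Each node runs Algorithm 2 with its own randomness. It broadcasts the examples of positive weight, together with their weights.
> 3. All nodes set $w_{t+1}=w_t-\frac\eta k\sum\alpha\,g(w_t,z)$, summing over the broadcast pairs $(z,\alpha)$.

> **Algorithm 2: Sifting one batch**
>
> The input is $g_1,\dots,g_b$, with mean $\bar g$, and an integer $m\ge16$. Set $\alpha_i=1/b$ for all $i$.
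>
> While the number $a$ of positive weights exceeds $m$:
>
> 1. Put $v_i=\alpha_i(g_i-\bar g)$ and $q=\lceil a/2\rceil$. Let $I$ consist of the $q$ indices of positive weight with smallest $\|v_i\|$. Let $V$ have columns $(v_i)_{i\in I}$.
> 2. Let $E\subseteq\mathbb R^I$ be the subspace orthogonal to $(\alpha_i)_{i\in I}$, to $(\|v_i\|)_{i\in I}$, and to the top $\lfloor q/4\rfloor$ eigenvectors of $V^\top V$.
> 3. Draw a standard Gaussian $Z\in\mathbb R^I$. Let $x$ be the point of $E\cap[-1,1]^I$ closest to $4Z$.
> 4. Replace $\alpha_i$ by $\alpha_i(1+x_i)$ for $i\in I$.
>
> Return $\alpha$.

An example is dropped when $x_i=-1$. The subspace $E$ prevents the weighted mean from moving much in any one direction.

The second method changes the update rule. It keeps the span of all gradients selected so far, and it selects an example according to how far its gradient lies from that span.

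> **Algorithm 3: Sifted SGD with memory**
>
> Fix $\theta>0$ and set $\mathcal S=\{0\}$. In round $t$, compute $B$ fresh gradients at $w_t$. For each of these gradients $g_s$ in turn:
>
> 1. Let $y_s$ be the component of $g_s$ orthogonal to $\mathcal S$, and put $p_s=\min\{1,\|y_s\|/\theta\}$.
> 2. With probability $p_s$, broadcast the example, enlarge $\mathcal S$ by $g_s$, and set $\hat g_s=(g_s-y_s)+y_s/p_s$. Otherwise set $\hat g_s=g_s-y_s$.
>
> End the round with $w_{t+1}=w_t-\frac\eta B\sum_s\hat g_s$.

Every iterate of Algorithm 3 is a linear combination of selected gradients. The other examples affect only the coefficients.

### 2.2 Running time and communication complexity

The table gives the cost of reaching $\mathcal E\le\epsilon^2$, with $\Delta$, $L$ and $\sigma$ fixed and $k\le B_\epsilon$.

| | Independent coins | Algorithm 1 | Algorithm 3 |
|---|---|---|---|
| Curvature condition | any rank | local rank $r$ | global rank $r$ |
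| Examples read | $\epsilon^{-4}$ | $\epsilon^{-4}$ | $\epsilon^{-4}$ |
| Rounds | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| Examples broadcast | $\epsilon^{-4}$ | $\sqrt{kr}\,\epsilon^{-3}$ | $\sqrt r\,\epsilon^{-2}$ |

Algorithm 1 communicates only weighted examples. Its sifter needs the Gram matrix of the local gradients. In expectation it makes $O(\log b)$ passes, each consisting of an eigendecomposition and a convex quadratic program in at most $b$ variables.

Algorithm 3 also synchronizes after each selection. Once per round, the nodes sum the coordinates of their updates in an orthonormal basis of $\mathcal S$, which takes at most $\phi$ numbers per node.

Both sifters do more work per example than the margin test of [1]. Our bounds concern the number of examples selected, and we make no claim about wall-clock time. If the only goal is to send few numbers, shared random directions [15, 16] are an alternative that selects no examples.

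## 3 Learning from sifted gradients

### 3.1 Convergence bounds

We begin with a single batch.

**Theorem 1.** *Let $g_1,\dots,g_b\in\mathbb R^D$ have mean $\bar g$, and put $\rho=\frac1b\sum_i\|g_i-\bar g\|$. Algorithm 2 terminates almost surely. Its weights are non-negative, sum to one, and satisfy $\mathbb E\alpha_i=1/b$. At most $m$ of them are positive. For every $C^2$ function $\Phi:\mathbb R^D\to\mathbb R$,*

$$
\mathbb E\,\Phi\Big(\sum_i\alpha_ig_i\Big)\le\Phi(\bar g)+2^{13}\,\frac{\Lambda_m\rho^2}{m},
$$

*where $\Lambda_m$ is the maximum of $\frac1m\sum_{i\le m}\lambda_i^+(\nabla^2\Phi)$ over the convex hull of the $g_i$.*

Maurey's argument [22] samples $m$ points independently and gives a bound of this form with the largest eigenvalue. Theorem 1 replaces it by the mean of the top $m$ eigenvalues. The same random weights work for every $\Phi$, and neither convexity nor third derivatives are needed.

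**Theorem 2.** *For $\eta\le1/L$, Algorithm 1 selects at most $Tkm$ examples and satisfies*

$$
\mathcal E\le\frac{2\Delta}{\eta T}+\frac{\eta\sigma^2}{k}\left(\frac Lb+\frac{2^{14}L_m}{m}\right).
$$

Suppose first that $L_m\le\lambda\le L$, with $\lambda>0$. Take

$$
b=\Big\lceil\frac{mL}\lambda\Big\rceil,\qquad
\eta=\min\Big\{\frac1L,\frac{km\epsilon^2}{2^{16}\lambda\sigma^2}\Big\},\qquad
T=\Big\lceil\frac{4\Delta}{\eta\epsilon^2}\Big\rceil .
$$

Then $\mathcal E\le\epsilon^2$, and

$$
n=O(n_\epsilon+BT_\epsilon),\qquad \phi=O\Big(\frac\lambda L\,n_\epsilon+kmT_\epsilon\Big). \tag{2}
$$

The first term in each bound dominates as $\epsilon\to0$. The algorithm thus reads as much data as SGD, up to a constant, and trains on a fraction of order $\lambda/L$.

Suppose next that $F$ has local rank $r$. With $m=\lceil128\sqrt{rb}\rceil$, Theorem 2 gives (1) with its second term doubled. For $k\le B_\epsilon$, take $\eta=1/L$, $T=\lceil4T_\epsilon\rceil$ and $b=\lceil4B_\epsilon/k\rceil$. Then $\mathcal E\le\epsilon^2$, and

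$$
n=O(n_\epsilon),\qquad \phi=O\big(T_\epsilon\sqrt{krB_\epsilon}\big). \tag{3}
$$

With memory, the square root applies to the whole run instead of each batch.

**Theorem 3.** *Let $F$ have global rank $r$. With $\eta\le1/L$ and $\theta=\sigma\sqrt{n/r}$, Algorithm 3 satisfies*

$$
\mathcal E\le\frac{2\Delta}{\eta T}+\frac{2\eta L\sigma^2}{B},\qquad
\mathbb E\,\phi\le\Big(1+\frac{\sqrt{\mathcal E}}\sigma\Big)\sqrt{rn}.
$$

*In particular, if $\eta=1/L$, $T\ge4T_\epsilon$ and $B\ge4B_\epsilon$, then $\mathcal E\le\epsilon^2$ and $\mathbb E\,\phi\le2\sqrt{rn}$.*

For comparison, variance reduction [21] uses order $\epsilon^{-3}$ gradients when $g(\cdot,z)$ is Lipschitz in mean square. Theorems 2 and 3 do not need that assumption. Theorem 3 gives the updater a smaller exponent whether or not it holds.

### 3.2 Selection complexity

A **span method** repeatedly chooses a point in the span of the gradients it has selected, and inspects the gradient of a fresh example there. At any time it may select any gradient inspected so far. Its output lies in the span of the selected gradients.

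The method may know $F$, and its computation and choice of coefficients are unrestricted. The class includes Algorithms 1 and 3, biased selection, negative weights, momentum, and sifting with outdated models.

Below, $c$ and $C$ denote positive universal constants.

**Theorem 4.** *There is $c>0$ with the following property. Let $T_\epsilon,B_\epsilon\ge1/c$, $r\ge1$ and $M\ge2$. Let $\phi$ be a positive integer with*

$$
\phi\le c\,\min\Big\{n_\epsilon,\ \sqrt{\frac{r\,n_\epsilon}{\ln M}}\Big\}.
$$

*Then there is a problem of global rank $r$ on which every span method inspecting at most $M$ gradients, with probability at least $7/8$, either selects more than $\phi$ of them or outputs a point $w$ with $\|\nabla F(w)\|\ge2\epsilon$.*

By Markov's inequality, a method with $\mathbb E\|\nabla F(w)\|^2\le\epsilon^2$ must select at least $\phi/2$ gradients in expectation. For $r\le n_\epsilon$, Theorem 3 is therefore optimal up to $O(\sqrt{\ln M})$, jointly in $\epsilon,\Delta,L,\sigma$ and $r$. Inspecting polynomially more data changes at most this logarithmic factor.

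Theorem 4 also shows that the leading term in (2) is optimal. Apply it with $\lambda$ in place of $L$, with $\epsilon$ small and $r$ large. The resulting problem has $L_m\le\lambda$ and requires $\Omega(n_\epsilon\lambda/L)$ selections, however large $M$ is.

The last theorem shows why the algorithms use correlation and memory. An **unbiased sifter** replaces Algorithm 2 inside Algorithm 1 by any rule that produces non-negative weights with

$$
\mathbb E[\alpha_i\mid\text{past, local batch}]=1/b .
$$

Given the past, the nodes act independently. The sifter uses **independent coins** if $\alpha_i=Q_i/(bp_i)$, where the $Q_i$ are conditionally independent Bernoulli variables with means $p_i$. These means may depend on the whole local batch.

**Theorem 5.** *There is $c>0$ with the following property. Let $T_\epsilon\ge1/c$. Suppose an unbiased sifter, with fixed $\eta,T,k,b$, achieves $\mathcal E\le\epsilon^2$ on every problem of global rank $r$.*

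*(i) If it uses independent coins, and each node selects at most $m$ examples per round in expectation given the past, then $Tkm\ge c\,n_\epsilon$. This holds even for $r=1$.*

*(ii) If each node selects at most $m$ examples per round, $b\ge2$, and $B_\epsilon\ln b\le T_\epsilon^2$, then*

$$
Tkm\ge c\,\min\Big\{n_\epsilon,\ T_\epsilon\sqrt{\frac{krB_\epsilon}{\ln b}}\Big\}.
$$

Thus (3) is optimal among unbiased sifters up to a logarithmic factor, including its dependence on the number of nodes.

## 4 Neural networks

**Deep networks.** Consider a fully connected feed-forward network with $U$ non-input units and twice continuously differentiable activations and loss. Fix the weights and one example. Let $h_{l-1}$ be the input to layer $l$, including a constant for the bias.

The weight perturbations $(\dot W_l)$ with $\dot W_lh_{l-1}=0$ for every $l$ form a subspace of codimension at most $U$. By induction over the layers, they leave every activation unchanged. The Hessian of this example's loss therefore vanishes as a quadratic form on that subspace. Hence it has at most $U$ positive eigenvalues.

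The sum of the positive eigenvalues is a convex function of a symmetric matrix. So wherever the per-example Hessians are bounded by $L$,

$$
\sum_i\lambda_i^+\big(\nabla^2F(w)\big)\le UL .
$$

The local rank is at most the number of units, which can be far below the number of weights. As usual, a finite $L$ may hold only on bounded sets. The proof of Theorem 2 uses curvature only on the convex hull of $w_t$ and the points $w_t-\eta g_i$ of each round.

**One hidden layer.** Suppose the loss is $\ell(Wx,a,y)$, where $\|x\|\le1$, $W$ has $h$ rows, and $a\in\mathbb R^p$ holds the remaining parameters. Suppose the Hessian of $\ell$ in its first two arguments is bounded by $L$. This holds for sigmoid units and the logistic loss when the output weights are kept bounded by a smooth parametrization such as $\tanh$. Then

$$
\nabla^2F\preceq L\cdot\operatorname{diag}\big(I_h\otimes\mathbb E[xx^\top],\,I_p\big),
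$$

so the global rank is at most $h+p$ in every input dimension. For the architecture of [1], this is about 200, against about 78,000 weights.

## 5 Conclusion

Sifting can reduce the number of selected examples by a polynomial factor for non-convex models, without any of the assumptions of active learning. The attainable saving is governed by the spectrum of the Hessian. Correlated weights give a square-root law for each batch. Under a common upper bound on the Hessians, memory gives the same law for the whole run.

Some questions remain open.

- Under local rank alone, the best selection count over all span methods lies between order $\epsilon^{-2}$, up to logarithms, and order $\epsilon^{-3}$. We determine it only for unbiased sifters.
- Theorem 4 uses a general stochastic gradient oracle. It does not cover methods that leave the span or differentiate one example at several points.
- The constant in Theorem 1 has not been optimized, and we have not run experiments.

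## A Convergence bounds for sifted SGD

The first lemma bounds the cost of a random step that is a Lipschitz function of a Gaussian vector. It uses the classical Brownian interpolation, which allows the Hessian to vary along the step.

**Lemma 1.** *Let $\Psi:\mathbb R^q\to\mathcal K$ be $\kappa$-Lipschitz, where $\mathcal K\subset\mathbb R^D$ is compact and convex. Let $\Phi$ be $C^2$ with $\sum_{i\le q}\lambda_i^+(\nabla^2\Phi)\le\tau$ on $\mathcal K$. For a standard Gaussian $Z$,*

$$
\mathbb E\,\Phi(\Psi(Z))\le\Phi(\mathbb E\,\Psi(Z))+\tfrac12\kappa^2\tau .
$$

*Proof.* Let $W_t$ be standard Brownian motion in $\mathbb R^q$. Put

$$
u(t,y)=\mathbb E\,\Psi\big(y+\sqrt{1-t}\,Z\big),\qquad X_t=u(t,W_t).
$$

Then $X_t$ is a continuous martingale in $\mathcal K$, running from $\mathbb E\Psi(Z)$ to $\Psi(W_1)$. For $t<1$, the function $u$ is smooth and $\kappa$-Lipschitz in $y$. Hence $dX_t=A_t\,dW_t$, where $A_t$ is a $D\times q$ matrix of operator norm at most $\kappa$. Itô's formula and bounded convergence give

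$$
\mathbb E\,\Phi(X_1)-\Phi(X_0)=\frac12\int_0^1\mathbb E\operatorname{tr}\big(\nabla^2\Phi(X_t)A_tA_t^\top\big)\,dt .
$$

Write $A_tA_t^\top=\sum_is_i^2o_io_i^\top$, with at most $q$ orthonormal vectors $o_i$ and with $s_i\le\kappa$. The trace equals $\sum_is_i^2\langle o_i,\nabla^2\Phi(X_t)o_i\rangle$. After dropping the negative terms, Ky Fan's maximum principle bounds it by $\kappa^2\tau$. ∎

The second lemma shows that each pass drops many examples. It is a version of Rothvoss's partial coloring step [12]. We prove it by the degrees-of-freedom identity used in [23].

**Lemma 2.** *Let $E$ be a subspace of $\mathbb R^q$, and let $\Pi$ be the Euclidean projection onto $E\cap[-1,1]^q$. Then $x=\Pi(4Z)$ has a symmetric distribution, and*

$$
\mathbb E\,\#\{i:x_i=-1\}\ge\tfrac12\big(\dim E-q/4\big).
$$

*Proof.* The polytope is symmetric, so $\Pi$ is odd. This gives the symmetry of $x$.

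For each face of the polytope, consider the points that project into its relative interior. They form a convex set, the sum of that relative interior and the normal cone. On this set, $\Pi$ is the orthogonal projection onto the affine hull of the face. There are finitely many such sets, and their boundaries have measure zero. So almost everywhere, $\operatorname{div}\Pi$ equals the dimension of the smallest face containing the image.

If $x$ has $j$ coordinates in $\{-1,1\}$, that dimension is at least $\dim E-j$. Since $\Pi$ is Lipschitz, Gaussian integration by parts gives

$$
4\,(\dim E-\mathbb Ej)\le4\,\mathbb E(\operatorname{div}\Pi)(4Z)=\mathbb E\langle Z,x\rangle\le\mathbb E\|Z\|_1\le q .
$$

By symmetry, the expected number of coordinates equal to $-1$ is $\mathbb Ej/2$. ∎

**Proof of Theorem 1.** Since $x_i\ge-1$, the weights stay non-negative. The first two constraints defining $E$ preserve the identities

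$$
\sum_i\alpha_i=1,\qquad\sum_i\|v_i\|=\rho .
$$

Condition on the state before a pass with $a>m$ positive weights. Write $\hat g=\sum_i\alpha_ig_i$.

*Progress of one pass.* We have $q\ge8$, so $\dim E\ge3q/4-2\ge q/2$. By Lemma 2, the pass drops at least $q/8\ge a/16$ examples in expectation.

*Cost of one pass.* At least $a-q+1\ge a/2$ of the norms $\|v_i\|$ are as large as the largest one in $I$. Hence $\|v_i\|\le2\rho/a$ for $i\in I$. For $x\in E$,

$$
\|Vx\|^2\le\frac{\operatorname{tr}(V^\top V)}{\lfloor q/4\rfloor+1}\|x\|^2\le\Big(\frac{4\rho}a\Big)^2\|x\|^2 .
$$

Because $\sum_{i\in I}\alpha_ix_i=0$, the new weighted mean is

$$
\Psi(Z)=\hat g+V\,\Pi(4Z).
$$

It lies in the convex hull of the $g_i$ and has expectation $\hat g$. The map $\Pi$ is 1-Lipschitz with values in $E$, so $\Psi$ is $(16\rho/a)$-Lipschitz.

Since $q\le a$ and $m\le a$, the top $q$ positive eigenvalues of $\nabla^2\Phi$ sum to at most $a\Lambda_m$. By Lemma 1, the pass raises the expectation of $\Phi$ by at most

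$$
\frac12\Big(\frac{16\rho}a\Big)^2a\Lambda_m=\frac{128\Lambda_m\rho^2}{a}. \tag{4}
$$

*Summing over passes.* Fix $j\ge0$ and consider the passes that start with $2^jm<a\le2^{j+1}m$. Together they drop at most $2^{j+1}m$ examples. Each drops at least $2^jm/16$ in conditional expectation. Their expected number is therefore at most 32.

This proves almost sure termination and the bound on the number of passes. The weights form a bounded martingale, so $\mathbb E\alpha_i=1/b$ at termination. Finally, $\Phi$ is bounded on the convex hull, so we may sum (4) up to termination. The total increase is at most

$$
\sum_{j\ge0}32\cdot\frac{128\Lambda_m\rho^2}{2^jm}=2^{13}\,\frac{\Lambda_m\rho^2}m .\qquad∎
$$

For the next two proofs, let $w_t^+$ be the result of a step from $w_t$ along the mean of all $B$ gradients of round $t$. Smoothness and $\eta\le1/L$ give the usual inequality

$$
\mathbb EF(w_t^+)\le\mathbb EF(w_t)-\frac\eta2\,\mathbb E\|\nabla F(w_t)\|^2+\frac{\eta^2L\sigma^2}{2B}.
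$$

Summing over rounds,

$$
\mathcal E\le\frac{2\Delta}{\eta T}+\frac{\eta L\sigma^2}B+\frac2{\eta T}\sum_{t=1}^T\mathbb E\big[F(w_{t+1})-F(w_t^+)\big]. \tag{5}
$$

**Proof of Theorem 2.** Condition on $w_t$ and on the batches of round $t$. The $k$ sifted means are then independent.

Replace the full means by the sifted means one node at a time. For node $j$, condition also on the other nodes. Apply Theorem 1 to $\Phi(g)=F(w-\eta g/k)$, where $w$ collects $w_t$ and the other nodes' contributions. This function has $\Lambda_m\le\eta^2L_m/k^2$.

The quantity $\rho_j^2$ is at most the empirical variance of the local batch, so $\mathbb E\rho_j^2\le\sigma^2$. Summing over the nodes,

$$
\mathbb E\big[F(w_{t+1})-F(w_t^+)\big]\le2^{13}\,\frac{\eta^2L_m\sigma^2}{km}.
$$

Substituting into (5) proves the theorem. ∎

**Proof of Theorem 3.** Number the examples $s=1,\dots,n$, and let $Q_s$ indicate that example $s$ is selected. Put $e_s=\hat g_s-g_s$. If $y_s\ne0$, put $o_s=y_s/\|y_s\|$, and note that $e_s=(Q_s/p_s-1)y_s$. If $y_s=0$, then $e_s=0$ and we put $o_s=0$.

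Given the past and the batch of round $t$, the errors $e_s$ of that round are martingale differences. The bound $\nabla^2F\preceq H$ and Taylor's theorem at $w_t^+$ give

$$
\mathbb E\big[F(w_{t+1})-F(w_t^+)\big]\le\frac{\eta^2}{2B^2}\sum_{s\text{ in round }t}\mathbb E\langle e_s,He_s\rangle .
$$

If $p_s\in\{0,1\}$, then $e_s=0$. Otherwise $\|y_s\|=\theta p_s$, and the expectation of $\langle e_s,He_s\rangle$ over $Q_s$ is

$$
\Big(\frac1{p_s}-1\Big)\theta^2p_s^2\,\langle o_s,Ho_s\rangle\le\theta^2p_s\,\langle o_s,Ho_s\rangle .
$$

The vectors $o_s$ with $Q_s=1$ are orthonormal, because each is orthogonal to all gradients selected before it. Therefore

$$
\sum_{s=1}^n\mathbb E\langle e_s,He_s\rangle\le\theta^2\,\mathbb E\sum_{s=1}^nQ_s\langle o_s,Ho_s\rangle\le\theta^2\operatorname{tr}H\le nL\sigma^2 .
$$

The last term of (5) is thus at most $\eta L\sigma^2/B$, which proves the first claim.

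For the second claim, $\|y_s\|\le\|g_s\|$ and Jensen's inequality give

$$
\mathbb E\,\phi\le\frac1\theta\sum_{s=1}^n\mathbb E\|g_s\|\le\frac n\theta\big(\sigma+\sqrt{\mathcal E}\big).
$$

The final statement follows because $\epsilon\le\sigma$. ∎

## B Selection complexity bounds

Both proofs use the standard fact that a few Gaussian vectors cannot nearly cancel, even when they are chosen from a large pool.

**Lemma 3.** *Let $\xi_1,\dots,\xi_M$ be independent standard Gaussian vectors in $\mathbb R^N$, where $M\ge2$, $q\ge1$ and $N\ge128\,q\ln M$. With probability at least $7/8$, every $\alpha$ with at most $q$ non-zero entries satisfies*

$$
\Big\|\sum_i\alpha_i\xi_i\Big\|\ge\frac{\sqrt N}2\,\|\alpha\| .
$$

*Proof.* We may assume $q\le M$. The least singular value of an $N\times q$ standard Gaussian matrix is below $\sqrt N-\sqrt q-t$ with probability at most $e^{-t^2/2}$ [24, Theorem II.13]. Here $\sqrt q\le\sqrt N/4$, and we take $t=\sqrt N/4$. A union bound over supports gives failure probability at most $M^qe^{-N/32}\le M^{-3q}\le1/8$. ∎

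Fix a smooth non-decreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

**Proof of Theorem 4.** We build a chain of $J$ stages. Passing a stage requires a move along one coordinate with little movement in $N$ others. The span of a few noisy gradients contains no such move.

*The chain.* Define

$$
h(x)=\int_x^\infty\chi(1-t)\,dt,\qquad\psi(x)=5\Big(\arctan x+\frac\pi2\Big).
$$

Then $h\ge0$, $0<\psi<16$, and $\psi'\ge1$ on $[-2,2]$. For $x\in\mathbb R^J$, with the convention $x_0=2$, put

$$
P(x)=\sum_{j=1}^J\big[h(x_j)-\chi(x_{j-1})\psi(x_j)\big].
$$

Its partial derivatives satisfy

$$
-\partial_jP=\chi(1-x_j)+\chi(x_{j-1})\psi'(x_j)+\chi'(x_j)\psi(x_{j+1}),
$$

where the last term is absent for $j=J$. All three terms are non-negative. We use four properties.

- **(a)** $P(0)-\inf P\le16J$.
- **(b)** $|\partial_jP|\le C_1$ and $\|\nabla^2P\|\le C_1$ for a universal $C_1$. The second bound holds because the Hessian is tridiagonal with bounded entries.
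- **(c)** If some $x_j<2$, then the first such $j$ has $|\partial_jP|\ge1$. Use the first term when $x_j\le-1$, and the second term otherwise.
- **(d)** If $x_j\le1$ and $x_i=0$ for all $i>j$, then $\partial_iP=0$ for all $i>j$.

*The objective.* Set

$$
q_0=\Big(\frac\sigma{8C_1\epsilon}\Big)^2,\qquad q=\min\{\phi,\lfloor q_0\rfloor\},\qquad J=\lceil\phi/q\rceil,
$$

$$
\mu=\sqrt{q/q_0},\qquad N=\lceil128\,q\ln M\rceil,\qquad\ell=\frac\Delta{32\epsilon J}.
$$

For small $c$ we have $q_0\ge1$. Also $\mu\le1$, $\phi\le Jq\le2\phi$, and $J\le1+2\phi/q_0$.

The parameter $w$ consists of $J$ blocks $(u_j,v_j)\in\mathbb R\times\mathbb R^N$. Define

$$
x_j(w)=\frac{u_j}\ell+1-\sqrt{1+\frac{\mu^2\|v_j\|^2}{\ell^2}},\qquad F(w)=2\epsilon\ell\,P(x(w)).
$$

By (a), $F(0)-\inf F\le\Delta$. Moreover,

$$
\partial_{u_j}F=2\epsilon\,\partial_jP,\qquad\|\nabla_{v_j}F\|\le2\epsilon\,|\partial_jP|. \tag{6}
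$$

Consider the rescaled variables $(u_j/\ell,\mu v_j/\ell)$. Each $x_j$ depends on one block, with squared gradient norm at most 2 and Hessian norm at most 1. By (b), the composition $P\circ x$ has Hessian norm at most $3C_1$ in these variables.

Hence $-H\preceq\nabla^2F\preceq H$, where $H$ has $J$ diagonal blocks $\lambda\operatorname{diag}(1,\mu^2I_N)$ and $\lambda=6C_1\epsilon/\ell$. The bounds on $J$ and $Jq$ give

$$
\|H\|\le C\,\frac{\epsilon^2J}\Delta\le C'L\Big(\frac1{T_\epsilon}+\frac\phi{n_\epsilon}\Big),
$$

$$
\operatorname{tr}H\le C\,\frac{\epsilon^2J^2}\Delta\Big(1+\frac{q^2\ln M}{q_0}\Big)\le C'L\Big(\frac1{T_\epsilon}+\frac{\phi^2\ln M}{n_\epsilon}\Big),
$$

with $C'$ universal. For small $c$ these are at most $L$ and $rL$, respectively. So $F$ has global rank $r$.

*The stochastic gradients.* The *level* of $w$ is the largest $j$ with $\partial_jP(x(w))\ne0$. It exists because $\partial_1P<0$ everywhere.

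An example is a vector $z\sim\mathcal N(0,\sigma^2I_N/N)$. At a point of level $j$, let $g(w,z)$ be $\nabla F(w)$ with $z$ added to its $v_j$ component. This gradient is unbiased, has variance $\sigma^2$, and vanishes on all blocks after $j$. We call it a gradient of level $j$.

Assume from now on that the event of Lemma 3 holds for the $M$ examples, rescaled to be standard Gaussian.

*A few gradients cannot pass a stage.* Take a linear combination of at most $q$ gradients of level $j$, with coefficient vector $\alpha$. Since $2\epsilon C_1\sqrt q=\mu\sigma/4$, equation (6) and Lemma 3 show that its block $j$ satisfies

$$
|u_j|\le\frac{\mu\sigma}4\|\alpha\|,\qquad
\|v_j\|\ge\Big(\frac\sigma2-\frac{\mu\sigma}4\Big)\|\alpha\|\ge\frac\sigma4\|\alpha\| .
$$

Thus $u_j\le\mu\|v_j\|$, which implies $x_j\le1$.

*Conclusion.* Suppose the method selects at most $\phi\le Jq$ gradients. Then for some $j$ it selects at most $q$ gradients of level $j$ during the whole run. We show by induction on time that it never sees a gradient of level above $j$.

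If it has seen none so far, every point of its span vanishes on the blocks after $j$. Block $j$ of such a point comes only from selected gradients of level $j$, so $x_j\le1$ by the previous step. By (d), the next gradient also has level at most $j$.

The output therefore has $x_j\le1$. By (c) and (6), its gradient has norm at least $2\epsilon$. ∎

**Proof of Theorem 5.** As in the analysis of SGD by Drori and Shamir [19], we use separate instances to rule out large and small step sizes.

*The step size.* First take the noiseless one-dimensional problem $F(w)=\frac L2(w-2\epsilon/L)^2$. Unbiasedness gives

$$
|\mathbb EF'(w_t)|=2\epsilon\,|1-\eta L|^{t-1}.
$$

Hence $\mathcal E\le\epsilon^2$ forces $\eta\le2/L$.

Next take the noiseless problem with $F'(w)=-2\epsilon\,(1-\chi(4\epsilon w/\Delta))$. Both problems are admissible with global rank 1 when $T_\epsilon$ is large. The weights are non-negative, so $w_t\ge0$ and $\mathbb Ew_t\le2\epsilon\eta T$.

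If $\eta T<\Delta/(16\epsilon^2)$, Markov's inequality gives $w_t\le\Delta/(4\epsilon)$ with probability at least $1/2$. On that event $|F'(w_t)|=2\epsilon$, so $\mathcal E\ge2\epsilon^2$, a contradiction. Therefore

$$
\eta T\ge\frac\Delta{16\epsilon^2},\qquad T\ge\frac{T_\epsilon}{32}\ge2 . \tag{7}
$$

*The effect of variance.* Now take $F(w)=\frac\lambda2\|w\|^2$ on $\mathbb R^N$, with $g(w,z)=\lambda w+z$. Suppose that, given the past, each node's estimate $\sum_i\alpha_ig_i$ has variance at least $\sigma^2/(16m)$. We verify this below in both cases.

Put $\nu=\sigma^2/(16km)$ and $s_t=\mathbb E\|w_t\|^2$. Independence across nodes gives

$$
s_{t+1}\ge(1-2\eta\lambda)s_t+\eta^2\nu .
$$

Let $\bar s=\frac1T\sum_{t\le T}s_t$, so that $\bar s\le\epsilon^2/\lambda^2$. Summing the recursion gives $s_t\ge(t-1)\eta^2\nu-2\eta\lambda T\bar s$. Averaging over $t$ then gives

$$
(1+2\eta\lambda T)\,\bar s\ge T\eta^2\nu/4 .
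$$

If $\lambda\ge\epsilon^2/\Delta$, then $\eta\lambda T\ge1/16$ by (7), and so $\epsilon^2\ge\eta\lambda\nu/72$. Using (7) once more,

$$
Tkm\ge c\,n_\epsilon\lambda/L . \tag{8}
$$

*Part (i).* Take $N=1$, $\lambda=L$, and $z$ uniform on $\{-\sigma,\sigma\}$. Condition on the past and let $I=\{i:|g_i|\ge\sigma\}$. Then $\mathbb E|I|\ge b/2$. The variance of a node's estimate is

$$
\frac{\sigma^2}b+\frac1{b^2}\,\mathbb E\sum_i\Big(\frac1{p_i}-1\Big)g_i^2
\ \ge\ \frac{\sigma^2}{b^2}\,\mathbb E\sum_{i\in I}\frac1{p_i}
\ \ge\ \frac{\sigma^2}{b^2}\cdot\frac{(\mathbb E|I|)^2}{\mathbb E\sum_ip_i}
\ \ge\ \frac{\sigma^2}{4m}.
$$

The middle inequality is Cauchy–Schwarz. Now (8) proves (i).

*Part (ii).* Take

$$
N=\lceil128\,m\ln b\rceil+1,\qquad\lambda=L\min\{1,r/N\},\qquad z\sim\mathcal N(0,\sigma^2I_N/N).
$$

This problem has global rank $r$. Condition on the past, and project onto an $(N-1)$-dimensional subspace orthogonal to $w_t$. By Lemma 3, with probability at least $7/8$ over the local batch, the projection of $\sum_i\alpha_ig_i-\lambda w_t$ has squared norm at least

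$$
\frac{\sigma^2}8\|\alpha\|^2\ge\frac{\sigma^2}{8m}\Big(\sum_i\alpha_i\Big)^2 .
$$

Given the batch, $\sum_i\alpha_i$ has mean one, so its square has mean at least one. The variance is therefore at least $\sigma^2/(16m)$, as required. Three cases remain.

- If $\lambda=L$, then (8) gives $Tkm\ge c\,n_\epsilon$.
- If $\epsilon^2/\Delta\le\lambda<L$, then (8) gives $Tkm\ge c\,rn_\epsilon/(m\ln b)$. By (7), also $Tkm\ge kmT_\epsilon/32$. Multiplying the two bounds and taking square roots proves the claim.
- If $\lambda<\epsilon^2/\Delta$, then $N>rT_\epsilon$, so $m\ge c\,rT_\epsilon/\ln b$. By (7), $Tkm\ge c\,krT_\epsilon^2/\ln b$. This implies the claim because $B_\epsilon\ln b\le T_\epsilon^2$. ∎
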